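\documentclass{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Res}{\mathrm{Res}_{F+G}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{A Short Analysis of Variance Reduced Halpern Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibrium problems built from data often take the form of a monotone inclusion whose operator is an average of $n$ terms. Cai, Alacaoglu, and Diakonikolas showed that, if this operator is $L$-Lipschitz in expectation, Halpern iteration with a variance reduced subsolver reaches residual $\varepsilon$ with $\widetilde{\cO}(n+\sqrt nL\varepsilon^{-1})$ oracle queries. We give a short, self-contained proof of their theorem, for the same algorithm, parameters, and assumptions, and with a smaller constant. Instead of carrying the random errors through the analysis of Halpern iteration, we compare the algorithm with its error-free run. Each error is proportional to the current residual, so the comparison reduces to a scalar recursion $a_{k+1}\le(1+2\sigma_k)a_k$ with summable $\sigma_k$. One estimate for the subsolver then gives both the error bound and the residual of the output. Only textbook properties of resolvents are used without proof.
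\end{abstract}

\section{Introduction}
The problem considered here is to find $u_*\in\R^d$ with
\begin{equation}\label{eq:MI}
0\in F(u_*)+G(u_*),\qquad F=\frac1n\sum_{i=1}^nF_i. \tag{MI}
\end{equation}
The average $F$ is monotone and Lipschitz, its components need not be monotone, and $G$ is maximally monotone. An algorithm may evaluate the components of $F$ and the resolvents $J_{\tau G}=(\mathrm{Id}+\tau G)^{-1}$, $\tau>0$. Monotone variational inequalities and convex-concave min-max problems are the usual examples.

\paragraph{Optimality measures.}
The \emph{residual} at $u$ is $\Res(u)=\|F(u)+g\|$, where $g\in G(u)$ is a vector that the algorithm computes along with $u$. An intermediate measure is the norm of
\[
P^\eta(u)=u-J_{\eta(F+G)}(u),\qquad \eta>0,
\]
which vanishes exactly at the solutions of \eqref{eq:MI}.

\paragraph{Context.}
The main result of \citet[Theorem~4.2]{cad} is that Halpern iteration for $J_{\eta(F+G)}$, with the resolvent approximated by the method $\mathtt{VR\text{-}FoRB}$ of \citet{am}, drives $\|P^\eta(u_k)\|$ to zero at the rate $1/k$. This yields the oracle complexity $\widetilde{\cO}(n+\sqrt nL\|u_0-u_*\|/\varepsilon)$. The guarantee holds at every iterate, and the algorithm is told neither $\varepsilon$ nor $\|u_0-u_*\|$.

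Their proof inserts the errors into the potential function argument of \citet{dia}. The errors then appear in inner products with quantities that depend on the random iterates. Controlling these takes an induction for the second moments of the iterates (their Lemma~C.2), a perturbed potential inequality (Lemma~C.3), a separate estimate for the first step, and the solution of a quadratic inequality. The rate of the subsolver (Theorem~4.6) is derived from an inequality inside a proof of \citet{am}. That derivation is then repeated with additional terms to bound the residual of the output (Lemma~C.4).

\paragraph{Our contributions.}
We reprove Theorem~4.2 of \citet{cad}, and its residual form, Corollary~4.3, with the algorithm unchanged.
\begin{itemize}
\item The entire error analysis of the outer loop is replaced by two triangle inequalities (Lemma~\ref{lem:stable}). No bound on the iterates is needed, and no error enters an inner product. The known rate of \emph{exact} Halpern iteration is the only input, and we prove it in a few lines.
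\item The subsolver is analyzed once, starting from its update rule (Lemma~\ref{lem:inner}). Up to regrouping, the energy is the one used by \citet{am} and \citet{cad}, which goes back to \citet{mt}. We bound this energy by a multiple of its own decrease, which gives the linear rate directly. The resulting estimate covers the snapshot points too, so the residual bound follows by the triangle inequality.
\end{itemize}
Separately, Appendix~\ref{app:plain} shows that a reader who wants only the complexity bound can dispense with $\mathtt{VR\text{-}FoRB}$ and its energy altogether.

\paragraph{Further related work.}
The sharp rate of the iteration of \citet{hal} is due to \citet{lie}; see also \citet{kim}. Comparing a perturbed nonexpansive iteration with the exact one is an old device in stability theory (see, e.g., \citealp{lem}), and we claim no novelty for it. Our observation is that it suffices by itself under the relative error criterion of \citet{cad}.

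The closest later analysis is that of \citet{akw}. They keep the errors in the potential and finish with an induction; by using firm nonexpansiveness, they tolerate larger relative errors than we do. \citet{liang} and \citet{yang} give rates under decay conditions on absolute errors. \citet{bc} treat stochastic Halpern iteration in normed spaces, under a boundedness hypothesis and with a logarithmic loss for the weights used here. For \eqref{eq:MI} itself, \citet{zhou} removes the logarithms from the complexity, using a different, multistage method that is given $\varepsilon$ and a bound on $\|u_0-u_*\|$. That proof invokes Theorem~4.6 of \citet{cad} and adds recursive regularization and a second subsolver.

\section{Preliminaries}
The norm $\|\cdot\|$ is Euclidean. For a random vector $X$, put $\rms{X}=(\E\|X\|^2)^{1/2}$. This is a norm, and $\E\|X\|\le\rms X$. An operator $B$ is \emph{$\mu$-strongly monotone} if $\ip{b-b',u-u'}\ge\mu\|u-u'\|^2$ whenever $b\in B(u)$ and $b'\in B(u')$, and \emph{monotone} if this holds with $\mu=0$. A map is \emph{nonexpansive} if it is $1$-Lipschitz. Our assumptions are those of \citet{cad}.

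\begin{assumption}\label{as:1}
$F\colon\R^d\to\R^d$ is monotone and Lipschitz, $G\colon\R^d\rightrightarrows\R^d$ is maximally monotone, and \eqref{eq:MI} has a solution $u_*$.
\end{assumption}

\begin{assumption}\label{as:2}
There is an oracle $F_\xi$, $\xi\sim Q$, such that for all $u,v\in\R^d$,
\[
\E F_\xi(u)=F(u),\qquad \E\|F_\xi(u)-F_\xi(v)\|^2\le L^2\|u-v\|^2.
\]
\end{assumption}

The distribution $Q$ need not be uniform. We take two facts from \citet{book}. First, under Assumption~\ref{as:1}, $F+G$ is maximally monotone. Second, the resolvent of a maximally monotone operator is everywhere defined, single-valued, and nonexpansive, and its fixed points are the zeros of the operator. Throughout, $D=\|u_0-u_*\|$. As in the original proof, $n\ge2$; a single component can be listed twice.

\paragraph{Oracle complexity.}
Evaluating $F_\xi$ costs one query and evaluating $F$ costs $n$. Complexity means the expected number of queries. In the methods below, it also bounds the number of resolvents of $G$.

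\section{Algorithm and Analysis}\label{sec:main}
Section~\ref{sec:outer} states the theorem and the lemma for the outer loop, and Section~\ref{sec:inner} treats the subsolver. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Halpern Iteration with Relative Errors}\label{sec:outer}
Algorithm~\ref{alg:outer} is Algorithm~2 of \citet{cad}. We write $e_k=J_{\eta(F+G)}(u_k)-y_k$ for the error of the $k$th call to the subsolver, and $\E_k$ for expectation conditional on everything before that call.

\begin{algorithm}[ht]
\caption{Inexact Halpern iteration \citep{cad}}\label{alg:outer}
\begin{algorithmic}
\STATE \textbf{Input:} $u_0\in\R^d$, $\eta>0$; set $N=\max\{n,\sqrt n(\eta L+1)\}$
\FOR{$k=0,1,2,\dots$}
\STATE $\lambda_k=\frac1{k+2}$, \quad $M_k=\lceil56N\log(1.252(k+2))\rceil$
\STATE $y_k=\mathtt{VR\text{-}FoRB}(u_k,M_k)$
\STATE $u_{k+1}=\lambda_ku_0+(1-\lambda_k)y_k$
\ENDFOR
\end{algorithmic}
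\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for every $\eta>0$ and $k\ge0$, Algorithm~\ref{alg:outer} satisfies
\begin{equation}\label{eq:main}
\E_k\|e_k\|^2\le\frac{\|P^\eta(u_k)\|^2}{(k+2)^8},
\qquad
\E\|P^\eta(u_k)\|\le\rms{P^\eta(u_k)}\le\frac{3D}{k+1}.
\end{equation}
If $\eta=\sqrt n/L$, $\varepsilon>0$, and $K=\lceil3D/(\eta\varepsilon)\rceil$, then $\E\|P^\eta(u_K)\|\le\eta\varepsilon$, and the complexity of computing $u_K$ is
\[
\cO\Big(\Big(n+\frac{\sqrt nLD}{\varepsilon}\Big)\log\Big(2+\frac{LD}{\sqrt n\,\varepsilon}\Big)\Big).
\]
\end{theorem}

The proof of \citet{cad} gives \eqref{eq:main} with $7D/k$ in place of $3D/(k+1)$. Their printed statement omits the square on $\|P^\eta(u_k)\|$ in the first bound and has an extra factor $L$ in the second. Both are misprints, and we follow what they prove.

One more call to the subsolver produces a point with small residual.

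\begin{corollary}\label{cor:out}
With $\eta=\sqrt n/L$ and $u_K$ as in Theorem~\ref{thm:main}, the point
\[
u_{\mathrm{out}}=\mathtt{VR\text{-}FoRB}\big(u_K,\lceil42(n+\sqrt n)\log(19n)\rceil\big)
\]
satisfies $\E\,\Res(u_{\mathrm{out}})\le2\varepsilon$. The total complexity is $\widetilde{\cO}(n+\sqrt nLD/\varepsilon)$.
\end{corollary}

The rate in \eqref{eq:main} comes from the following lemma, by which a relative error $\sigma$ in one step costs at most a factor $1+2\sigma$ in the final bound. The errors may be biased and dependent.

\begin{lemma}\label{lem:stable}
Let $T\colon\R^d\to\R^d$ be nonexpansive with fixed point $u_*$, and let $P=\mathrm{Id}-T$. Suppose that, for all $k\ge0$ and some numbers $\sigma_k\ge0$,
\[
u_{k+1}=\frac{u_0+(k+1)(T(u_k)-e_k)}{k+2},\qquad \rms{e_k}\le\sigma_k\rms{P(u_k)}.
\]
Then
\[
\rms{P(u_k)}\le\frac{2D}{k+1}\prod_{i=0}^{k-1}(1+2\sigma_i).
\]
\end{lemma}

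\begin{remark}
The same complexity follows when $F$ is $\frac1L$-cocoercive on average, the other setting of \citet{cad}. That assumption reads
\[
m^2:=\frac1n\sum_{i=1}^n\|F_i(u)-F_i(v)\|^2\le L\ip{F(u)-F(v),u-v}.
\]
The right side is at most $Lm\|u-v\|$, so Assumption~\ref{as:2} holds with uniform sampling. We do not reanalyze the separate single-loop method that they give for this case.
\end{remark}

\subsection{Randomized Evaluation of the Resolvent}\label{sec:inner}
Given $u\in\R^d$, define
\[
A(v)=\eta F(v)+v-u,\qquad A_\xi(v)=\eta F_\xi(v)+v-u,\qquad L_A=\eta L+1.
\]
The operator $A+\eta G$ is $1$-strongly monotone, and its zero is $J_{\eta(F+G)}(u)$. The oracle $A_\xi$ is unbiased for $A$. By Jensen's inequality and the triangle inequality,
\begin{equation}\label{eq:lip}
\|A(v)-A(w)\|\le\rms{A_\xi(v)-A_\xi(w)}\le L_A\|v-w\|\qquad(v,w\in\R^d).
\end{equation}
Algorithm~\ref{alg:inner} recomputes $A(w_t)$ only when the snapshot $w_t$ is refreshed. Hence $M$ steps cost at most $n+(2+pn)M=n+3M$ queries in expectation.

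\begin{algorithm}[ht]
\caption{$\mathtt{VR\text{-}FoRB}(u,M)$ \citep{am}}\label{alg:inner}
\begin{algorithmic}
\STATE \textbf{Set:} $v_0=w_0=w_{-1}=u$, \ $p=\frac1n$, \ $\alpha=1-p$, \ $\tau=\frac{\sqrt{p\alpha}}{2L_A}$
\FOR{$t=0,\dots,M-1$}
\STATE Draw a fresh $\xi_t\sim Q$ and put $\delta_t=A_{\xi_t}(v_t)-A_{\xi_t}(w_{t-1})$
\STATE $v_{t+1}=J_{\tau\eta G}\big(\alpha v_t+pw_t-\tau(A(w_t)+\delta_t)\big)$
\STATE Independently, $w_{t+1}=v_{t+1}$ with probability $p$, and $w_{t+1}=w_t$ otherwise
\ENDFOR
\STATE \textbf{Return} $v_M$
\end{algorithmic}
\end{algorithm}

In the next lemma, the residual uses the element of $G(v_M)$ supplied by the last resolvent step.

\begin{lemma}\label{lem:inner}
Under Assumptions~\ref{as:1} and~\ref{as:2}, let $\eta>0$, $M\ge1$, and $N=\max\{n,\sqrt nL_A\}$. The output of Algorithm~\ref{alg:inner} satisfies
\begin{align}
\E\|v_M-J_{\eta(F+G)}(u)\|^2&\le5e^{-M/(6N)}\|P^\eta(u)\|^2,\label{eq:dist}\\
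\eta\,\E\,\Res(v_M)&\le\big(1+25Ne^{-(M-1)/(12N)}\big)\|P^\eta(u)\|.\label{eq:res}
\end{align}
\end{lemma}

\begin{remark}
If $\varepsilon$ and a bound $R\ge D$ are supplied, then \eqref{eq:res} alone gives complexity $\widetilde{\cO}(n+\sqrt nLR/\varepsilon)$: take $u=u_0$, $\eta=4R/\varepsilon$, and $M=1+\lceil12N\log(25N)\rceil$, and use $\|P^\eta(u_0)\|\le2D$. This is classical Tikhonov regularization. The outer loop is what gives a guarantee at every iterate without those inputs.
\end{remark}

\section{Conclusion}
The theorem of \citet{cad} follows from the rate of exact Halpern iteration and the linear rate of the subsolver, joined by the triangle inequality. The logarithm in Theorem~\ref{thm:main} is the price of making the relative errors summable. Our argument does not remove it, nor does it provide the direct method that those authors ask for.

\appendix
\section{Proofs for Section~\ref{sec:main}}\label{app:proofs}
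All second moments below are finite, by induction from Assumption~\ref{as:2} and the nonexpansiveness of resolvents.

\subsection{The Subsolver}
\begin{proof}[Proof of Lemma~\ref{lem:inner}]
Move the origin to $J_{\eta(F+G)}(u)$, so that $P^\eta(u)=u$. Since $n\ge2$ and $L_A\ge1$, we have $\alpha\ge\frac12$ and $\frac1{3N}\le\tau\le\frac14$. Put $\Delta_t=A(v_t)-A(w_{t-1})$, the conditional mean of $\delta_t$, and
\[
V_t=\E\|v_t\|^2,\quad W_t=\E\|w_t\|^2,\quad S_t=\E\|v_t-w_{t-1}\|^2,\quad H_t=2\tau\,\E\ip{\Delta_t,v_t}.
\]
The update of $v_{t+1}$ says that
\begin{equation}\label{eq:h}
h_{t+1}:=\tau^{-1}(\alpha v_t+pw_t-v_{t+1})+\Delta_{t+1}-\delta_t\in(A+\eta G)(v_{t+1}).
\end{equation}
Strong monotonicity gives $\|v_{t+1}\|^2\le\ip{h_{t+1},v_{t+1}}$. Multiply by $2\tau$, expand using $2\ip{a-b,b}=\|a\|^2-\|b\|^2-\|a-b\|^2$, and apply Young's inequality:
\begin{align*}
(1+2\tau)\|v_{t+1}\|^2&+p\|v_{t+1}-w_t\|^2-2\tau\ip{\Delta_{t+1},v_{t+1}}\\
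&\le\alpha\|v_t\|^2+p\|w_t\|^2-\alpha\|v_{t+1}-v_t\|^2-2\tau\ip{\delta_t,v_{t+1}}\\
&\le\alpha\|v_t\|^2+p\|w_t\|^2-2\tau\ip{\delta_t,v_t}+\tfrac{\tau^2}{\alpha}\|\delta_t\|^2.
\end{align*}
By \eqref{eq:lip}, the last two terms together have expectation at most $-H_t+\frac p4S_t$. Take expectations, add $\alpha W_t$ to both sides, and use $W_t=pV_t+\alpha W_{t-1}$ on the right. The result is
\begin{equation}\label{eq:descent}
\Psi_{t+1}\le\Psi_t-2\tau V_t-\tfrac{3p}4S_t\le\Psi_t-\tfrac2{3N}(V_t+S_t),
\end{equation}
where $\Psi_t=(1+2\tau)V_t+\alpha W_{t-1}+pS_t-H_t$.

By \eqref{eq:lip} again, $|H_t|\le\sqrt{pS_tV_t}\le\frac12(V_t+pS_t)$. Also $W_{t-1}\le2V_t+2S_t$. Hence
\[
\tfrac12(V_t+W_{t-1})\le\Psi_t\le4(V_t+S_t).
\]
Thus \eqref{eq:descent} gives $\Psi_{t+1}\le(1-\frac1{6N})\Psi_t$. Since $\Psi_0=(1+2\tau+\alpha)\|u\|^2\le\frac52\|u\|^2$,
\[
V_t+W_{t-1}\le5e^{-t/(6N)}\|u\|^2,
\]
which contains \eqref{eq:dist}.

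In particular, each of $v_M,v_{M-1},w_{M-1},w_{M-2}$ has rms norm at most $\theta=\sqrt5e^{-(M-1)/(12N)}\|u\|$. By \eqref{eq:h} and \eqref{eq:lip}, $\rms{h_M}\le(2/\tau+4L_A)\theta\le10N\theta$. Finally, $\eta\,\Res(v_M)=\|h_M-v_M+u\|$ by the definition of $A$. Its expectation is at most $11N\theta+\|u\|$, and $11\sqrt5<25$ gives \eqref{eq:res}.
\end{proof}

\subsection{The Outer Iteration}
The next lemma is the theorem of \citet{lie}. The quantity $c_k$ in its proof is a multiple of the usual Halpern potential \citep{dia}.

\begin{lemma}\label{lem:exact}
Let $T$ and $P$ be as in Lemma~\ref{lem:stable}, $x_0=u_0$, and $x_{k+1}=\frac{u_0+(k+1)T(x_k)}{k+2}$. Then $\|P(x_k)\|\le\frac{2D}{k+1}$.
\end{lemma}

\begin{proof}
Move the origin to $u_0$ and put $r_k=P(x_k)$, so that $(k+2)x_{k+1}=(k+1)(x_k-r_k)$. We claim that
\[
c_k:=k\|r_k\|^2+2\ip{r_k,x_k}\le0.
\]
Clearly $c_0=0$. Suppose that $c_k\le0$. Since $\|x_k+(k+1)r_k\|^2-\|x_k-r_k\|^2=(k+2)c_k$,
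\begin{align*}
\|x_{k+1}+(k+1)r_{k+1}\|&=(k+1)\|T(x_k)-T(x_{k+1})\|\le(k+1)\|x_k-x_{k+1}\|\\
&=\tfrac{k+1}{k+2}\|x_k+(k+1)r_k\|\le\tfrac{k+1}{k+2}\|x_k-r_k\|=\|x_{k+1}\|.
\end{align*}
Squaring gives $c_{k+1}\le0$, proving the claim. Next, squaring $\|T(x_k)-u_*\|\le\|x_k-u_*\|$ gives $\|r_k\|^2\le2\ip{r_k,x_k-u_*}$. Adding $c_k\le0$, we get $(k+1)\|r_k\|^2\le-2\ip{r_k,u_*}\le2D\|r_k\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
With $x_k$ as in Lemma~\ref{lem:exact}, put $a_k=D+(k+1)\rms{u_k-x_k}$. Since $P$ is $2$-Lipschitz,
\[
(k+1)\rms{P(u_k)}\le(k+1)\big(\|P(x_k)\|+2\rms{u_k-x_k}\big)\le2a_k.
\]
Subtracting the two recursions gives $(k+2)(u_{k+1}-x_{k+1})=(k+1)(T(u_k)-T(x_k)-e_k)$. Since $T$ is nonexpansive,
\[
a_{k+1}\le a_k+(k+1)\rms{e_k}\le(1+2\sigma_k)a_k.
\]
As $a_0=D$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $5e^{-M_k/(6N)}\le5(1.252(k+2))^{-8}\le(k+2)^{-8}$. So \eqref{eq:dist}, applied conditionally on the past, gives the first bound in \eqref{eq:main}. Lemma~\ref{lem:stable} then applies with $T=J_{\eta(F+G)}$ and $\sigma_k=(k+2)^{-4}$. It gives the second bound, because
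\[
2\prod_{k\ge0}(1+2\sigma_k)\le2\exp\big(2(\pi^4/90-1)\big)<3.
\]
In particular, $\E\|P^\eta(u_K)\|\le\eta\varepsilon$. For $\eta=\sqrt n/L$ we have $N=n+\sqrt n\le2n$, so the complexity is at most $\sum_{k<K}(n+3M_k)=\cO(nK\log(K+2))$, where $K\le1+3LD/(\sqrt n\,\varepsilon)$.
\end{proof}

\subsection{The Output}
\begin{proof}[Proof of Corollary~\ref{cor:out}]
Here $N=n+\sqrt n\le2n$ and $M-1\ge24N\log(19n)$, so the factor in \eqref{eq:res} is at most $1+50n/(19n)^2\le2$. Conditioning on $u_K$ gives $\eta\,\E\,\Res(u_{\mathrm{out}})\le2\,\E\|P^\eta(u_K)\|\le2\eta\varepsilon$. The last call costs $\cO(n\log n)$.
\end{proof}

\section{A Subsolver Without Reflection}\label{app:plain}
Nothing above depends on this appendix. At $\eta=\sqrt n/L$, the squared condition number of the resolvent problem is of order $n$, so the plain variance reduced forward-backward method of \citet{pb} is fast enough. The contraction argument below is theirs; see also \citet[Lemma~5]{zhou}.

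Fix $u$ and let $s=1/(8n)$. An \emph{epoch} maps $w=v_0$ to $v_{16n}$, using $33n$ queries, by
\[
v_{t+1}=J_{s\eta G}\big((1-s)v_t+su-s\eta f_t\big),\qquad f_t=F(w)+F_{\xi_t}(v_t)-F_{\xi_t}(w).
\]

\begin{proposition}
For $\eta=\sqrt n/L$, Theorem~\ref{thm:main} remains true if $y_k$ is computed by $\lceil8\log_2(k+2)\rceil$ successive epochs with $u=u_k$, starting from $u_k$. A further $\cO(n\log n)$ queries turn $u_K$ into a point with expected residual at most $3\varepsilon$.
\end{proposition}

\begin{proof}
Let $z=J_{\eta(F+G)}(u)$ and $V_t=\E\|v_t-z\|^2$. Since $z=J_{s\eta G}((1-s)z+su-s\eta F(z))$,
\[
V_{t+1}\le\E\|(1-s)(v_t-z)-s\eta(f_t-F(z))\|^2.
\]
The cross term has nonpositive expectation, as $F$ is monotone. The vector $f_t-F(z)$ is $F_{\xi_t}(v_t)-F_{\xi_t}(z)$ minus the centered version of $F_{\xi_t}(w)-F_{\xi_t}(z)$, so its second moment is at most $2L^2(V_t+V_0)$. Therefore
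\[
V_{t+1}\le(1-s)^2V_t+\tfrac s4(V_t+V_0)\le(1-s)V_t+\tfrac s4V_0,
\]
and $V_{16n}\le(e^{-2}+\frac14)V_0\le\frac12V_0$. This gives the first bound in \eqref{eq:main}, and the rest of the theorem follows from Lemma~\ref{lem:stable} as before.

For the output, condition on $u=u_K$ and put $b=(u-z)/\eta\in(F+G)(z)$. After $\lceil\log_2(36n)\rceil$ epochs from $u$ we have a point $v$ with $6L\rms{v-z}\le\|b\|$. Return $\bar v=J_{G/L}(v-F(v)/L)$, with $g=L(v-\bar v)-F(v)\in G(\bar v)$. Since $F$ is $L$-Lipschitz and $z=J_{G/L}(z-F(z)/L+b/L)$, we have $\|\bar v-z\|\le2\|v-z\|+\|b\|/L$. Hence
\[
\Res(\bar v)\le2L\|v-\bar v\|\le6L\|v-z\|+2\|b\|,
\]
and $\E\,\Res(\bar v)\le3\,\E\|b\|\le3\varepsilon$.
\end{proof}

\end{document}
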